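\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\renewcommand{\Pr}{\mathrm P}
\newcommand{\E}{\mathrm E}
\newcommand{\Real}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\lP}{\lesssim_{\mathrm P}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\bX}{\mathbf X}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bxi}{\boldsymbol\xi}

\begin{document}
\title[Many APEs under strong signals]{Many average partial effects:\\
minimax rates at every signal strength}
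\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Existing theory for the average partial effects (APEs) of a sparse Logit model
bounds the size of the coefficients. We ask how well all $p$ APEs can be
estimated when the coefficient norm $B$ is arbitrary. Let $G$ be the number of
independent clusters and $s$ the sparsity. For an unknown log-concave design, we
find the minimax rate in the maximum norm for every $B\ge1$, up to a logarithmic
factor in one term. The rate can peak at an intermediate $B$, and its worst case
is $(G^{-1/2}+s\log p/G)^{2/3}$. For a Gaussian design with unknown covariance,
we find the exact rate. There a strong signal helps: all APEs are simultaneously
root-$G$ estimable if and only if $B\gtrsim\log p$ and
$s\log p\lesssim\min\{\sqrt{GB},G^{2/3}\}$. Our estimators are computed by convex
programming, do not use $B$, and need no sparsity of the inverse information
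matrix. They yield simultaneous confidence intervals that are valid over all
signal strengths.
\end{abstract}
\maketitle

\section{Introduction}

In the Logit model $\Pr(Y=1|X)=\Lambda(X'\beta^0)$, the vector of average
partial effects is
\[
\alpha=\beta^0\,\E[\Lambda'(X'\beta^0)].
\]
Chiang (2018) develops simultaneous inference for all its coordinates when
$\beta^0$ is $s$-sparse and the data come in $G$ independent clusters. That
theory requires $\epsilon=s\log p/G$ to be small relative to $G^{-1/2}$. It also
requires the signal strength $B=\|\beta^0\|$ to be bounded. For coefficients some
such restriction is unavoidable, since their scale cannot be learned once the
outcome is nearly deterministic. APEs, however, stay bounded as $B$ grows when
the covariates have a regular density. It is therefore natural to ask whether
they need the restriction, and how their estimation error depends on $B$.

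We show that no bound on $B$ is needed, and we determine the dependence. Table
\ref{tab:rates} displays the term that replaces the familiar $\epsilon$. When the
design is only known to be log-concave, this term rises to $\epsilon^{2/3}$ and
then returns to $\epsilon$. When the design is Gaussian, it falls to
$\epsilon^{3/2}$, which moves the sparsity limit for root-$G$ estimation from
$G^{1/2}$ to $G^{2/3}$.

\begin{table}[ht]
\caption{The contribution of sparsity to the minimax rate. The log-concave row is
sharp up to a factor $\log^{3/2}G$, and the Gaussian row up to constants.}
\label{tab:rates}
\begin{tabular}{lccc}
\hline\hline
Design & $1\le B\le\epsilon^{-1/3}$ & $\epsilon^{-1/3}\le B\le\epsilon^{-1}$
& $B\ge\epsilon^{-1}$\\
\hline
Log-concave & $\epsilon B$ & $\sqrt{\epsilon/B}$ & $\epsilon$\\
Gaussian & $\epsilon/\sqrt B$ & $\epsilon/\sqrt B$ & $\epsilon^{3/2}$\\
\hline
\end{tabular}
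\end{table}

\section{Motivation: Accurate Classifiers and the Decision Boundary}
\label{sec:motivation}

Text regressions and other large Logit models are often fitted in order to
classify. For the designs studied here, the best attainable classification error
is of order $1/B$, so a bound on $B$ excludes highly accurate classifiers. It
also excludes a growing number of coefficients of order one.

To see what happens without the bound, let $L$ be a standard logistic variable
independent of $X$, and define
\[
b(\beta)=\sqrt{1+\|\beta\|^2},\qquad
\theta(\beta)=\frac{(\beta,1)}{b(\beta)},\qquad
\alpha(\beta)=\beta\,\E[\Lambda'(X'\beta)].
\]
If $F(\theta)$ is the density of $\theta'(X,L)$ at zero, then
\begin{equation}\label{eq:boundary}
\alpha(\beta)=\frac{\beta}{b(\beta)}\,F(\theta(\beta)).
\end{equation}
For large $B$, the APE vector is thus a direction multiplied by the density of
the covariates at the decision boundary. A stronger signal makes the direction
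easier to learn. It also makes the density harder to learn, because the usual
sample APE is a kernel estimator with bandwidth $1/B$. In high dimensions there
is a third effect. Only about $G/B$ observations lie near the boundary, so
confounding that is confined to this band can be strong and yet go undetected.

\section{Background and Literature Review}

\subsection{Contributions}
We give upper and lower bounds for estimating all APEs at every signal strength,
including strengths at which the sample is perfectly separated. To our knowledge,
these are the first minimax results for APEs with unbounded coefficients. The
lower bound for log-concave designs rests on a construction that confines
confounding to the decision boundary while preserving log-concavity. The upper
bounds are attained by estimators that adapt to $B$ and assume sparsity of
$\beta^0$ alone.

\subsection{Relations to the Literature}
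High-dimensional APEs are studied by Wooldridge and Zhu (2020), Hirshberg and
Wager (2018) and Chiang (2018). Hirshberg and Wager do not require a sparse
inverse information matrix, but they bound the coefficient of interest and the
population debiasing weights. The rate $G^{-1/2}+\epsilon$ for inference on one
coefficient is due to Cai and Guo (2017) in the linear model; see also Javanmard
and Montanari (2018). Cai, Guo and Ma (2023) treat binary outcomes with a bounded
signal. Our lower bounds use the idea, found in these papers, of hiding a
confounder in a random sparse direction.

Work on strong signals has focused on Euclidean estimation of $\beta^0$ and its
direction; see Hsu and Mazumdar (2024) and Chardon, Lerasle and Mourtada (2024).
For a standard Gaussian design, Matsumoto and Mazumdar (2025) estimate a sparse
direction at the rate $\sqrt{\epsilon/B}+\epsilon$, up to logarithms. The
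Gaussian row of Table \ref{tab:rates} is smaller by a factor $\sqrt\epsilon$ than
what plugging in such an estimate would guarantee, and it allows an unknown
covariance. Chen and Mazumdar (2026) settle the Euclidean rate in the dense
standard Gaussian model with $G\gtrsim Bp$. They show that a relative error of
order $Bp/G$ in estimating the norm can be removed. We find that its counterpart
$\epsilon B$ for APEs cannot be removed, beyond logarithms, in the sparse model
with an unknown log-concave design and $B\le\epsilon^{-1/3}$.

Our estimators borrow several devices. These are localization around a decision
boundary (Balcan and Long, 2013; Zhang, 2018), local case-control sampling
(Fithian and Hastie, 2014), and balancing weights (Javanmard and Montanari, 2014;
Athey, Imbens and Wager, 2018). For Gaussian designs we use the identity between
APEs and linear projection coefficients (Stoker, 1986). Eftekhari, Banerjee and
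Ritov (2021) debias such projections using a known covariance or a nodewise
lasso. We avoid both through the invariance of a Gaussian sample under rotation
of its rows, a property also exploited by Huang and Janson (2020).

\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean norm, $e_k$ for the standard basis vectors,
and $\varphi$ for the standard normal density. The vector $[x]_s$ keeps the $s$
entries of $x$ that are largest in absolute value and sets the others to zero.
The constants $c,C$ and those in $\lesssim$ and $\asymp$ depend only on the
constant $K$ in Assumption \ref{a:cov}. We write $U\lP u$ if for each $a>0$ there
is a constant $C_a$ such that $\Pr(U>C_au)\le a$, uniformly over the model. All
statements are for sufficiently large $G$, with a threshold that does not depend
on $B$.

\subsection{Outline}
Section \ref{sec:overview} describes the estimators, Section \ref{sec:main}
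states the rates, and Section \ref{sec:nuisance} treats the nuisance parameters.
Section \ref{sec:conclusion} concludes. Proofs are in the appendix.

\section{An Overview}\label{sec:overview}

We observe $G$ independent clusters $\{(Y_{ig},X_{ig}):i\le n_g\}$ of fixed
sizes. Every observation has the law of a pair $(Y,X)\in\{0,1\}\times\Real^p$
with $\Pr(Y=1|X)=\Lambda(X'\beta^0)$. Dependence within a cluster is
unrestricted. Since a cluster may consist of identical copies, nothing is lost in
the minimax rate by using only its first observation, which we call $(Y_g,X_g)$.
We divide the clusters into two sets $I_1,I_2$ of size $n=\lfloor G/2\rfloor$.

\subsection{Estimation and Inference Procedures}
From $I_1$ we compute an $s$-sparse pilot $\hat\beta$ by Algorithm
\ref{alg:pilot} below. Put $\hat b=b(\hat\beta)$ and
$\hat v=\hat\beta/\|\hat\beta\|$, with the convention $0/\|0\|=e_1$. For
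$g\in I_2$, let $\hat U_g=Y_g-\Lambda(X_g'\hat\beta)$. For a unit vector $v$ and
$h\in(0,1]$, define
\[
D(v,h)=I+(h^{-1}-1)vv',\qquad D_\beta=D(\beta/\|\beta\|,1/b(\beta)).
\]
The matrix $D(v,h)$ stretches the band $\{|x'v|\le h\}$ to $\{|x'v|\le1\}$. For
an $N\times p$ matrix $\bZ$ and a unit vector $u$, define the balancing weights
\begin{equation}\label{eq:weights}
w(\bZ,u)=\operatorname*{argmin}_{w\in\Real^N}\;
\|\bZ'w-u\|_\infty^2+\|w\|^2\log p .
\end{equation}

\begin{algorithm}[APEs under a log-concave design]\label{alg:lc}\leavevmode
\begin{enumerate}
\item If $\hat b>\epsilon^{-1/3}$, set
$\bar\beta=(\|\hat\beta\|\wedge G^{1/3})\hat v$ and return
$\hat\alpha=\bar\beta\,n^{-1}\sum_{g\in I_2}\Lambda'(X_g'\bar\beta)$.
\item Otherwise, keep each $g\in I_2$ independently with probability
$|\hat U_g|$. Stack the kept vectors $D_{\hat\beta}X_g$ as the rows of $\bZ$, and
the kept values $4Y_g-2$ as $\mathbf y$.
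\item Let $\hat\eta(u)=w(\bZ,u)'\mathbf y$ and
$\tilde\beta_k=\hat\beta_k+\hat\eta(e_k)+(\hat b-1)\hat v_k\hat\eta(\hat v)$ for
$k\le p$.
\item Return $\hat\alpha=\hat\kappa\tilde\beta$, where
$\hat\kappa=n^{-1}\sum_{g\in I_2}\hat U_g^2$.
\end{enumerate}
\end{algorithm}

\begin{remark}
Step (1) is the ordinary sample APE with the coefficient norm capped at
$G^{1/3}$. Step (4) uses the fact that, for binary outcomes, the factor
$\E[\Lambda'(X'\beta^0)]$ common to all APEs is the smallest mean squared
prediction error. Its estimate is therefore insensitive to the pilot to first
order, and needs no auxiliary regression.
\end{remark}

\begin{algorithm}[APEs under a Gaussian design]\label{alg:gauss}\leavevmode
\begin{enumerate}
\item Stack $X_g'$ and $\hat U_g$, $g\in I_2$, as $\bX$ and $\mathbf U$. Let
$\hat\sigma^2=\|\bX\hat\beta\|^2/n$.
\item With $\Gamma(\sigma)=\int\Lambda'(\sigma z)\varphi(z)\,dz$, return
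$\hat\alpha^{\mathrm N}_k=\hat\beta_k\Gamma(\hat\sigma)+w(\bX,e_k)'\mathbf U$
for $k\le p$.
\end{enumerate}
\end{algorithm}

Simultaneous confidence intervals are centered at these estimates. Their length
is a function of $\hat b$, given in Corollary \ref{cor:ci}.

\section{Main Theoretical Results}\label{sec:main}

\begin{assumption}[Covariates]\label{a:cov}
The vector $X$ has a log-concave density and mean zero. The eigenvalues of its
covariance matrix $\Sigma$ lie in $[1/K,K]$ for a fixed $K\ge4$.
\end{assumption}

\begin{assumption}[Sparsity]\label{a:sparse}
We have $\|\beta^0\|_0\le s$ for a known $s$. Moreover, $2\le s\le p^{1/3}$,
$G\le p\le\exp(G^{1/8})$, and $\epsilon=s\log p/G\to0$.
\end{assumption}

Let $\cP$ be the set of data generating processes that satisfy these assumptions.
For $B\ge1$, let $\cP(B)$ be the subset with $B/2\le\|\beta^0\|\le2B$. The
superscript $\mathrm N$ marks the subsets in which $X$ is Gaussian. The minimax
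error over a set $\mathcal Q$ is
\[
\cR(\mathcal Q)=\inf\Big\{t>0:\ \sup_{\Pr\in\mathcal Q}
\Pr(\|\check\alpha-\alpha\|_\infty>t)\le0.1
\text{ for some estimator }\check\alpha\Big\}.
\]
Write $b_0=b(\beta^0)$, and let $r(B)=r_0(B)+\delta(B)$, where
\[
r_0(B)=\Big(\sqrt{\frac BG}\wedge G^{-1/3}\Big)+\sqrt{\frac{\log p}{GB}},\qquad
\delta(B)=\epsilon B\wedge\Big(\sqrt{\frac\epsilon B}+\epsilon\Big).
\]

\begin{theorem}[Log-concave designs]\label{thm:lc}
Suppose that Assumptions \ref{a:cov} and \ref{a:sparse} hold.
\begin{enumerate}
\item Uniformly over $\cP$, $\|\hat\alpha-\alpha\|_\infty\lP r(b_0)$.
\item For every $B\ge1$,
\[
r_0(B)+\frac{\delta(B)}{\log^{3/2}G}\ \lesssim\ \cR(\cP(B))\ \lesssim\
r_0(B)+\delta(B).
\]
\end{enumerate}
\end{theorem}

\begin{theorem}[Gaussian designs]\label{thm:gauss}
Suppose that Assumptions \ref{a:cov} and \ref{a:sparse} hold, and let
\[
r^{\mathrm N}(B)=\frac1{\sqrt G}+\sqrt{\frac{\log p}{GB}}
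+\frac\epsilon{\sqrt B}+\epsilon^{3/2}.
\]
\begin{enumerate}
\item Uniformly over $\cP^{\mathrm N}$,
$\|\hat\alpha^{\mathrm N}-\alpha\|_\infty\lP r^{\mathrm N}(b_0)$.
\item For every $B\ge1$, $\cR(\cP^{\mathrm N}(B))\asymp r^{\mathrm N}(B)$. This is
of order $G^{-1/2}$ if and only if $B\gtrsim\log p$ and
$s\log p\lesssim\sqrt{GB}\wedge G^{2/3}$.
\end{enumerate}
\end{theorem}

Both theorems are proved in Appendix \ref{app:main}. Maximizing $r(B)$, and
taking $B=G^{1/3}$ and $B=\epsilon^{-1/3}$ in the lower bound, gives the cost of
leaving the signal unrestricted.

\begin{corollary}[Unrestricted signal]\label{cor:unif}
Under Assumptions \ref{a:cov} and \ref{a:sparse},
\[
G^{-1/3}+\frac{\epsilon^{2/3}}{\log^{3/2}G}\lesssim\cR(\cP)\lesssim
G^{-1/3}+\epsilon^{2/3}.
\]
In particular, $\cR(\cP)\asymp G^{-1/3}$ whenever $s\log p\lesssim\sqrt G$.
\end{corollary}

\begin{remark}[The hardest signal]
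Let $\epsilon=G^{-x}$ with $0<x<1/2$. The error at $B=\epsilon^{-1/3}$ then
exceeds, by a power of $G$, both the error at $B=1$ and the error at any
$B\ge1/\epsilon$. Thus the problem is hardest at an intermediate signal. If
instead $s\log p\le G^{2/5}$, then $\delta(B)\lesssim r_0(B)$ for all $B$, and
Theorem \ref{thm:lc} is sharp up to constants.
\end{remark}

\begin{remark}[The orthogonal score]
With singleton clusters, the score of Chiang (2018) has variance at least
$(\beta_k^0)^2\operatorname{Var}(\Lambda'(X'\beta^0))$. This is of order $B$ when
$B$ is large and $|\beta_k^0|\asymp B$. The resulting standard error is at least
of order $\sqrt{B/G}$, and does not vanish when $B\gtrsim G$. That paper also
assumes sparse weighted projections among the covariates. In our lower bounds,
all but $s$ covariates are independent Gaussian noise, so adding that assumption
would not weaken them.
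\end{remark}

\begin{corollary}[Simultaneous confidence intervals]\label{cor:ci}
Under Assumptions \ref{a:cov} and \ref{a:sparse}, for each $a\in(0,1)$ there is a
constant $C_a$ such that
\[
\inf_{\Pr\in\cP}\Pr\big(|\hat\alpha_k-\alpha_k|\le C_a\,r(\hat b)
\text{ for all }k\le p\big)\ge1-a .
\]
Moreover, $r(\hat b)\asymp r(b_0)$ with probability tending to one, uniformly
over $\cP$. The same statements hold for $\hat\alpha^{\mathrm N}$,
$r^{\mathrm N}$ and $\cP^{\mathrm N}$.
\end{corollary}

This follows from the two theorems and \eqref{eq:adapt} in the appendix. The
midpoints of confidence intervals are estimators, so the lower bounds also apply
to interval length. Knowing $B$ would therefore not improve the order of the
length, apart from the logarithmic factor in Theorem \ref{thm:lc}.

\section{Nuisance Parameters}\label{sec:nuisance}

\subsection{Localized Lasso Logit and Estimation of $\beta^0$}
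The pilot is a sequence of lasso Logit fits on shrinking bands. Given $(v,h)$,
put $D=D(v,h)$ and define $\mathrm{Fit}(\eta_0,R,N)$ as follows. Take
$\lceil N/h\rceil$ unused observations from $I_1$, and keep those with
$|X_g'v|\le h$. Then minimize the negative Logit log-likelihood of $Y_g$ on
$DX_g$ over the ball $\{\tilde\eta:\|\tilde\eta-\eta_0\|_1\le2\sqrt sR\}$.

\begin{algorithm}[Localized lasso Logit]\label{alg:pilot}
Fix a constant $A$, and start from $(v,h)=(e_1,1)$.
\begin{enumerate}
\item Let $\check\beta=[D\,\mathrm{Fit}(0,A^{1/4},As\log p)]_s$. If
$b(\check\beta)\ge2/h$, replace $(v,h)$ by
$(\check\beta/\|\check\beta\|,h/2)$ and repeat this step.
\item Otherwise, freeze $(v,h)$ and set $(\eta_0,R)=(0,8)$. Repeatedly replace
$(\eta_0,R)$ by
\[
\big([\mathrm{Fit}(\eta_0,R,AR^{-2}s\log p)]_{2s},\ R/2\big).
\]
\item Stop as soon as too few observations remain for the next fit. If this
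happens in Step (2) with $R\le1/6$, return $\hat\beta=[D\eta_0]_s$. In all other
cases, return $\hat\beta=v/h$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:pilot}
Suppose that Assumptions \ref{a:cov} and \ref{a:sparse} hold, and fix $A$
sufficiently large in terms of $K$. Then, with probability at least
$1-C(\log G)/p$,
\[
\|\theta(\hat\beta)-\theta(\beta^0)\|\lesssim\sqrt{\epsilon/b_0}+\epsilon .
\]
\end{theorem}

This choice of $A$ is understood in Sections \ref{sec:overview} and
\ref{sec:main}.

\subsection{Balancing Weights}
The following bound is of a standard type.

\begin{lemma}\label{lem:weights}
Let $\bZ$ have $N$ i.i.d.\ rows distributed as $Z$, where
$\log^5p\lesssim N\le p$. Suppose that $\E e^{c|Z'u|}\le C$ and
$\E(Z'u)^2\ge c$ for all unit vectors $u$. Then, with probability at least
$1-C/p$, simultaneously for any $p+1$ unit vectors $u$ fixed in advance,
\[
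\|\bZ'w(\bZ,u)-u\|_\infty\lesssim\sqrt{\log p/N},\qquad
\|w(\bZ,u)\|\lesssim N^{-1/2}.
\]
\end{lemma}

Both results are proved in Appendix \ref{app:nuisance}.

\section{Conclusion}\label{sec:conclusion}

All APEs of a sparse Logit model with a log-concave design can be estimated
consistently, uniformly over the signal strength. Whether a strong signal helps
depends on what is known about the design. We have not closed the factor
$\log^{3/2}G$ in Theorem \ref{thm:lc}, and our constants are not calibrated for
practical use. The results concern centered continuous covariates, a model
without an intercept, and a common marginal law across clusters. Raw word counts
would need a different theory, since an atom on the decision boundary makes the
APEs diverge with $B$.

\appendix

\section{Review on Log-Concave Laws and Two Lemmas}

Orthogonal projections of a log-concave law are log-concave. A centered
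log-concave density in dimension at most three, with covariance eigenvalues in
$[1/K,K]$, satisfies
\begin{equation}\label{eq:lc}
c\,\one\{\|x\|\le c\}\le f(x)\le Ce^{-c\|x\|};
\end{equation}
see Lov\'asz and Vempala (2007, Theorem 5.14) and Fresen (2013, Lemma 13). This
applies to the projections of $X$, and also to those of $(X,L)$ because
$\operatorname{Var}(L)=\pi^2/3$. We call a law \emph{regular} if its projections
on all lines and planes satisfy \eqref{eq:lc}.

The functions $\log\Lambda$, $\log(1-\Lambda)$ and $\log\Lambda'$ are
$1$-Lipschitz, and $\Lambda'(t)\asymp e^{-|t|}$. Hence
\begin{equation}\label{eq:logit}
|\Lambda(t+x)-\Lambda(t)|\le\Lambda'(t)|x|e^{|x|}.
\end{equation}
The map $\theta$ is $1$-Lipschitz, and
\begin{equation}\label{eq:geom}
\Big\|\theta(\beta)-\Big(\frac\beta{\|\beta\|},0\Big)\Big\|
\le\frac{\sqrt2}{b(\beta)},\qquad
\|D_\beta^{-1}(\tilde\beta-\beta)\|\le
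b(\tilde\beta)\|\theta(\tilde\beta)-\theta(\beta)\|.
\end{equation}
For the second inequality, put $x=\tilde\beta-\beta$. Then
$\|D_\beta^{-1}x\|^2=\|x\|^2-(x'\beta)^2/b(\beta)^2$, which is the squared
distance from $(\tilde\beta,1)$ to the line spanned by $\theta(\beta)$.

For symmetric laws, the next lemma also follows from the Busemann-type theorem of
Ball (1988).

\begin{lemma}\label{lem:lip}
Under Assumption \ref{a:cov}, for all $\beta,\tilde\beta\in\Real^p$,
\[
\E[\Lambda'(X'\beta)]\asymp1/b(\beta),\qquad
\|\alpha(\beta)-\alpha(\tilde\beta)\|\lesssim
\|\theta(\beta)-\theta(\tilde\beta)\|.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:lc}, $b(\beta)\E[\Lambda'(X'\beta)]=F(\theta(\beta))\asymp1$. By
\eqref{eq:boundary}, it remains to show that $F$ is Lipschitz. Let
$\Delta=\|\theta-\tilde\theta\|>0$, and let $f$ be the density of the projection
of $(X,L)$ on the plane of $\theta$ and $\tilde\theta$. Rotate these two vectors
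by a right angle in that plane to obtain $u$ and $\tilde u$. Then
$F(\theta)=\int f(tu)\,dt$ and $F(\tilde\theta)=\int f(t\tilde u)\,dt$.

With $c$ as in \eqref{eq:lc}, put $\lambda=|t|\Delta/(c+|t|\Delta)$ and
$\tilde t=(1-\lambda)t$. We have $d\tilde t/dt=(1-\lambda)^2$, and
$\tilde t\tilde u=(1-\lambda)tu+\lambda y$ for some $y$ with $\|y\|=c$.
Log-concavity gives
$f(\tilde t\tilde u)\ge f(tu)^{1-\lambda}c^\lambda\ge f(tu)(c/C)^\lambda$.
Changing variables,
\[
F(\tilde\theta)\ge\int f(tu)(c/C)^\lambda(1-\lambda)^2dt
\ge F(\theta)-C\Delta\int|t|f(tu)\,dt\ge F(\theta)-C\Delta .
\]
Now exchange $\theta$ and $\tilde\theta$.
\end{proof}

\begin{lemma}\label{lem:ident}
Let $Z$ be regular, and let
$d^2=\E\{\Lambda(Z'\tilde\eta)-\Lambda(Z'\eta)\}^2$.
\begin{enumerate}
\item For each $t>0$ there is $d_0>0$, depending only on $t$ and the constants in
\eqref{eq:lc}, such that $d\le d_0$ implies
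$\|\theta(\tilde\eta)-\theta(\eta)\|\le t$.
\item If $\|\eta\|\le8$, then $d^2\gtrsim1\wedge\|\tilde\eta-\eta\|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Work in a plane containing $\eta$ and $\tilde\eta$. By \eqref{eq:lc}, $d$ is at
least a constant times the distance between the two regression functions in $L^2$
of the disc $\{\|z\|\le c\}\subset\Real^2$. The map
$\theta(\eta)\mapsto\Lambda(z'\eta)$ extends to the closed upper hemisphere in
$\Real^3$ by sending $(u,0)$ to $\one\{z'u>0\}$. The extension is injective, and
it is continuous into $L^2$ by dominated convergence. Its domain is compact, so
its inverse is uniformly continuous. This proves (1). For (2), $z'\eta$ is
bounded on the disc, so
$|\Lambda(z'\tilde\eta)-\Lambda(z'\eta)|\gtrsim1\wedge|z'(\tilde\eta-\eta)|$
there. Squaring and integrating gives the claim.
\end{proof}

\section{Proofs for Results in Section \ref{sec:main}}\label{app:main}

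The upper bounds on $\cR$ follow from part (1) of each theorem. In proving those
parts, we condition on $I_1$ and work on the event of Theorem \ref{thm:pilot}.
Put
\[
\bar h=1/b_0+\epsilon,\qquad
\Delta=\|\theta(\hat\beta)-\theta(\beta^0)\|\lesssim\sqrt{\epsilon\bar h}.
\]
Since $|1/\hat b-1/b_0|\le\Delta\le\bar h/2+C\epsilon$, we have
$1/\hat b+\epsilon\asymp\bar h$. Equivalently,
$\hat b\wedge\epsilon^{-1}\asymp b_0\wedge\epsilon^{-1}$.

For $B\ge1/\epsilon$, we have $r(B)\asymp G^{-1/3}+\epsilon$ and
$r^{\mathrm N}(B)\asymp G^{-1/2}+\epsilon^{3/2}$. The first relation uses
$G^{-1/3}\le(\epsilon G)^{-1/2}+\epsilon$. The second uses
\begin{equation}\label{eq:small}
\sqrt{\epsilon\log p/G}\le G^{-1/2}+\epsilon^{3/2},
\end{equation}
which is clear if $\epsilon\log p\le1$ and follows from $\log^3p\le G$ otherwise.
Both rates change by a bounded factor when $B$ does. Therefore
\begin{equation}\label{eq:adapt}
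r(\hat b)\asymp r(b_0),\qquad r^{\mathrm N}(\hat b)\asymp r^{\mathrm N}(b_0).
\end{equation}
Finally, write $\Lambda_0=\Lambda(X'\beta^0)$,
$\hat\Lambda=\Lambda(X'\hat\beta)$ and
\[
\pi(X)=\E\big[|Y-\hat\Lambda|\,\big|\,X\big]
=\Lambda_0(1-\hat\Lambda)+(1-\Lambda_0)\hat\Lambda .
\]

\subsection{Proof for Theorem \ref{thm:lc} (1)}
By \eqref{eq:adapt}, it suffices to bound the error by $r(\hat b)$.

\medskip\noindent\textbf{Step 1: Strong signals.}
Suppose that $\hat b>\epsilon^{-1/3}$. Then
$\Delta\lesssim\sqrt{\epsilon/\hat b}+\epsilon\lesssim\delta(\hat b)$. By Lemma
\ref{lem:lip} and \eqref{eq:geom},
\begin{align*}
\|\alpha(\bar\beta)-\alpha\|&\lesssim
\Delta+G^{-1/3}\one\{\|\hat\beta\|>G^{1/3}\}\lesssim r(\hat b),\\
\E\|\hat\alpha-\alpha(\bar\beta)\|^2&\le
\|\bar\beta\|^2\,\E[\Lambda'(X'\bar\beta)]/n
\lesssim(\hat b\wedge G^{1/3})/G\le r(\hat b)^2 .
\end{align*}
This settles the case. From now on, suppose that $\hat b\le\epsilon^{-1/3}$.

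\medskip\noindent\textbf{Step 2: The kept observations.}
We now have $b_0\asymp\hat b\le G^{1/3}$. Put $Z=D_{\hat\beta}X$ and
$\eta=D_{\hat\beta}^{-1}(\beta^0-\hat\beta)$. The vector $\eta$ is $2s$-sparse,
and \eqref{eq:geom} gives $\|\eta\|^2\lesssim\epsilon\hat b=o(1)$. The two
summands of $\pi(X)$ are the probabilities of being kept with $Y=1$ and with
$Y=0$. Their ratio is $e^{Z'\eta}$. Hence kept observations satisfy
$\Pr(Y=1|Z)=\Lambda(Z'\eta)$. Also,
\begin{equation}\label{eq:tilt}
e^{-|Z'\eta|}\le\frac{\pi(X)}{2\Lambda'(X'\hat\beta)}\le e^{|Z'\eta|}.
\end{equation}

Let $\mathrm M$ be the law of $X$ reweighted in proportion to
$\Lambda'(X'\hat\beta)$. For a unit vector $u\perp\hat v$, let $f$ be the
original density of $(X'\hat v,X'u)$. By Lemma \ref{lem:lip}, the
$\mathrm M$-density of $(Z'\hat v,Z'u)$ at $(t,z)$ is of the order of
$\Lambda'(t\|\hat\beta\|/\hat b)f(t/\hat b,z)$. It satisfies \eqref{eq:lc}
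because $\|\hat\beta\|+1\ge\hat b$. Thus, for every unit vector $u$, the
$\mathrm M$-density of $Z'u$ satisfies \eqref{eq:lc}. In particular,
$\E_{\mathrm M}e^{4|Z'\eta|}\lesssim1$.

It follows from \eqref{eq:tilt} that $\E\pi(X)\asymp1/\hat b$. Writing $\E^*$ for
expectation over a kept observation, the Cauchy--Schwarz inequality gives
\[
\E^*e^{c|Z'u|}\lesssim1,\qquad
\E^*(Z'u)^2\gtrsim\frac{(\E_{\mathrm M}|Z'u|)^2}{\E_{\mathrm M}e^{|Z'\eta|}}
\gtrsim1 .
\]
With probability tending to one, the number kept satisfies
$N\asymp G/\hat b\ge G^{2/3}\ge\log^5p$. Given $N$, the kept observations are
i.i.d., so Lemma \ref{lem:weights} applies to $e_1,\dots,e_p,\hat v$.

\medskip\noindent\textbf{Step 3: The coefficients.}
Since $|4\Lambda(t)-2-t|\le|t|^3$, we can write
$\mathbf y=\bZ\eta+\mathbf r+\bxi$, where $\|\mathbf r\|\lP\sqrt N\|\eta\|^3$.
Given $\bZ$, the entries of $\bxi$ are independent, centered and bounded. For
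$w=w(\bZ,u)$,
\[
\hat\eta(u)-u'\eta=(\bZ'w-u)'\eta+w'\mathbf r+w'\bxi .
\]
Uniformly over the $p+1$ vectors $u$, the first two terms are
$\lP\sqrt{s\log p/N}\,\|\eta\|+\|\eta\|^3\lesssim\epsilon\hat b$. By Hoeffding's
inequality, the last is $\lP N^{-1/2}$ for $u=\hat v$, and
$\lP\sqrt{\log p/N}$ uniformly over $u=e_k$. Because
$\beta^0_k=\hat\beta_k+\eta_k+(\hat b-1)\hat v_k\hat v'\eta$, we obtain
\[
\hat b^{-1}\|\tilde\beta-\beta^0\|_\infty\lP
\sqrt{\frac{\log p}{G\hat b}}+\sqrt{\frac{\hat b}G}+\epsilon\hat b=r(\hat b).
\]

\medskip\noindent\textbf{Step 4: The common factor.}
Let $\kappa=\E[\Lambda'(X'\beta^0)]\asymp1/\hat b$. By \eqref{eq:logit},
\[
0\le\E\hat\kappa-\kappa=\E(\Lambda_0-\hat\Lambda)^2\lesssim
\hat b^{-1}\E_{\mathrm M}\big[(Z'\eta)^2e^{2|Z'\eta|}\big]\lesssim\epsilon .
\]
Also, $\operatorname{Var}(\hat\kappa)\le\E\hat\kappa/n\lesssim1/(G\hat b)$. Hence
$\hat b|\hat\kappa-\kappa|\lP r(\hat b)$ and $\hat\kappa\lP1/\hat b$. The
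identity
$\hat\alpha-\alpha=\hat\kappa(\tilde\beta-\beta^0)+(\hat\kappa-\kappa)\beta^0$
completes the proof. \qed

\subsection{Proof for Theorem \ref{thm:gauss} (1)}
Let $\nu=\alpha-\alpha(\hat\beta)$. This vector is $2s$-sparse, and
$\|\nu\|\lesssim\Delta$ by Lemma \ref{lem:lip}. Gaussian integration by parts
gives $\E[X\Lambda(X'\beta)]=\Sigma\alpha(\beta)$. Therefore
$\xi=Y-\hat\Lambda-X'\nu$ satisfies $\E[X\xi]=0$. Stack its values over $I_2$ as
$\bxi$. With $w_k=w(\bX,e_k)$,
\begin{equation}\label{eq:gdec}
\hat\alpha_k^{\mathrm N}-\alpha_k=
\{\hat\beta_k\Gamma(\hat\sigma)-\alpha_k(\hat\beta)\}
+(\bX'w_k-e_k)'\nu+w_k'\bxi .
\end{equation}

\medskip\noindent\textbf{Step 1: The first two terms.}
The first term vanishes if $\hat\beta=0$. Otherwise, let
$\sigma^2=\hat\beta'\Sigma\hat\beta\asymp\|\hat\beta\|^2$, so that
$\alpha(\hat\beta)=\hat\beta\Gamma(\sigma)$. Since $|\Gamma'(t)|\lesssim t^{-2}$
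and $|\hat\sigma/\sigma-1|\lP G^{-1/2}$, this term is $\lP G^{-1/2}$ uniformly in
$k$. By Lemma \ref{lem:weights}, the second term is uniformly
$\lP\sqrt\epsilon\,\Delta\lesssim\epsilon\bar h^{1/2}$.

\medskip\noindent\textbf{Step 2: The residuals.}
Let $V$ be a $p\times2$ matrix with orthonormal columns whose span contains
$\beta^0$ and $\hat\beta$, and hence $\nu$. We have
\[
\E[(Y-\hat\Lambda)^2|X]\le\pi(X)\le e^{-|X'\beta^0|}+e^{-|X'\hat\beta|}
+\one\{(X'\beta^0)(X'\hat\beta)<0\}.
\]
The last event is empty or is a double wedge in the plane of $V$. By
\eqref{eq:geom}, its angle is $\lesssim\Delta+1/b_0+1/\hat b\lesssim\bar h$.
Integrating against the upper bound in \eqref{eq:lc}, and using
$\|\nu\|^2\lesssim\bar h$, gives $\E[(1+\|V'X\|^2)\xi^2]\lesssim\bar h$. Let
$\Pi$ be the projection on the column space of $\bX V$. Since $\E[X\xi]=0$,
\[
\|\bxi\|^2\lP n\bar h,\qquad
\|\Pi\bxi\|^2\le\frac{\|V'\bX'\bxi\|^2}{\lambda_{\min}(V'\bX'\bX V)}\lP\bar h .
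\]

\medskip\noindent\textbf{Step 3: Rotation.}
Represent $Y_g=\one\{X_g'\beta^0+L_g>0\}$, and condition on $\bX V$ and $(L_g)$.
This fixes $\bxi$ and $\Pi$. Gaussian regression gives $\bX=\bX VA_0+\mathbf E$,
where $A_0$ is a fixed matrix. The rows of $\mathbf E$ are i.i.d.\ centered
Gaussian, and are independent of the conditioning variables. Thus $O\bX$ and
$\bX$ have the same conditional law for every orthogonal $O$ that fixes the
columns of $\bX V$.

The minimizer in \eqref{eq:weights} is unique, so $w(O\bX,e_k)=Ow_k$.
Consequently $(I-\Pi)w_k$ is spherically symmetric in a space of dimension $n-2$.
The usual bound for spherical caps gives
\[
\Pr\big(|w_k'(I-\Pi)\bxi|>t\|w_k\|\|\bxi\|\big)\le2e^{-(n-2)t^2/2}.
\]
Take $t=C\sqrt{\log p/n}$ and a union bound over $k$. Since
$\max_k\|w_k\|\lP n^{-1/2}$ and $|w_k'\Pi\bxi|\le\|w_k\|\|\Pi\bxi\|$, Step 2
yields $\max_k|w_k'\bxi|\lP\sqrt{\bar h\log p/G}$. By \eqref{eq:small}, the three
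bounds for \eqref{eq:gdec} sum to at most a constant times
$r^{\mathrm N}(b_0)$. \qed

\subsection{A Lemma on Hidden Confounders}\label{app:mix}
For the lower bounds, let each cluster consist of identical copies. The data are
then $G$ i.i.d.\ observations. Write $X=(T,W)$, where $T$ is scalar.

Call a density \emph{admissible} if it is proportional to $e^{-t^2/2-k(t)}$ for
an even, convex, $1$-Lipschitz function $k$. Such a density is at most
$Ce^{-t^2/2}$. Integration by parts gives $1=\E T^2+\E[Tk'(T)]$. Since
$0\le Tk'(T)\le|T|$, the variance lies in $[1/3,1]$.

Fix $B\ge1$ and a small constant $c_0>0$. From now on, put
\[
\bar h=1/B+\epsilon,\qquad\tau=c_0\sqrt{\epsilon\bar h},\qquad\gamma=B\tau .
\]
Let $s'=s-1$. Choose $s'$ disjoint blocks of $M=\lfloor(p-1)/s'\rfloor$
coordinates of $W$. Draw one coordinate uniformly and independently from each
block, and let $v$ equal $1/\sqrt{s'}$ at these coordinates and zero elsewhere.
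Given an admissible $f$, a function $m$ and a number $B_1$, define $\Pr_v$ by
\[
T\sim f,\qquad W|T\sim N(m(T)v,I),\qquad
\Pr_v(Y=1|T,W)=\Lambda(B_1T+\gamma v'W).
\]
Put $\psi(t)=B_1t+\gamma m(t)$. The index has the law of $\psi(T)+\gamma\zeta$,
where $\zeta$ is an independent standard normal variable. Hence
$q(t)=\Pr_v(Y=1|T=t)=\E\Lambda(\psi(t)+\gamma\zeta)$ does not depend on $v$. Let
$\mathrm Q$ give $(T,Y)$ this same law, with $W\sim N(0,I)$ independent of
$(T,Y)$.

\begin{lemma}\label{lem:mix}
Suppose that $|m(t)|\le|t|$, $\E m(T)^2\lesssim c_0\epsilon$ and
$|\psi(t)|\ge B|t|/2$. If $c_0$ is small enough, the total variation distance
between $\E_v\Pr_v^{\otimes G}$ and $\mathrm Q^{\otimes G}$ is at most $1/8$.
\end{lemma}

\begin{proof}
Write $\Lambda^{(1)}=\Lambda$, $\Lambda^{(0)}=1-\Lambda$, $q_1=q$ and $q_0=1-q$.
Given $(T,Y)=(t,y)$, the $\Pr_v$-density of $W$ relative to $N(0,I)$ is
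$\ell_{t,y}(v'W)$, where
\[
\ell_{t,y}(z)=e^{m(t)z-m(t)^2/2}\,\Lambda^{(y)}(B_1t+\gamma z)/q_y(t).
\]
Suppressing the argument $t$, a Gaussian change of mean gives
\[
0\le J(t,y):=\log\E\ell_{t,y}(\zeta)^2
=m^2+\log\frac{\E\Lambda^{(y)}(\psi+\gamma m+\gamma\zeta)^2}{q_y^2}.
\]

\medskip\noindent\textbf{Step 1.}
We show that $\E J(T,Y)\lesssim c_0\epsilon$. Suppose first that $\gamma\le1$.
Then $q_0q_1\ge\E\Lambda'(\psi+\gamma\zeta)\gtrsim e^{-|\psi|}$. Jensen's
inequality over $y$, followed by \eqref{eq:logit}, gives
\[
\E[J|T=t]-m^2\le\frac{\E\{\Lambda(\psi+\gamma m+\gamma\zeta)-q\}^2}{q_0q_1}
\lesssim\gamma^2e^{-B|t|/2+3|t|}.
\]
The integral of the right side against $f$ is $\lesssim\gamma^2/B$.

Suppose next that $\gamma>1$. Chernoff's bound gives
$q_0\wedge q_1=\Pr(L+\gamma\zeta>|\psi|)\lesssim e^{-|\psi|/(2\gamma)}$. Since
$\Lambda^{(y)}\le1$,
\[
\E[J|T=t]-m^2\le2\sum_yq_y\log(1/q_y)\lesssim\sqrt{q_0\wedge q_1}
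\lesssim e^{-B|t|/(8\gamma)}.
\]
The integral is now $\lesssim\gamma/B$. In both cases,
$\E J\lesssim c_0\epsilon+(\tau\wedge B\tau^2)$. If $B\epsilon\le1$, then
$B\tau^2\le2c_0^2\epsilon$. Otherwise $\tau\le2c_0\epsilon$. This proves the
claim.

\medskip\noindent\textbf{Step 2.}
By Markov's inequality, for small $c_0$, the sum $S=\sum_gJ(T_g,Y_g)$ is at most
$s'\log p/12$ with probability at least $0.9$. Condition on $(T_g,Y_g)_{g\le G}$
in this event. These variables have the same law under every $\Pr_v$ and under
$\mathrm Q$, so the conditioning does not change the law of $v$.

Let $\tilde v$ be an independent copy of $v$, and let
$\varrho=v'\tilde v\in[0,1]$. Gaussian hypercontractivity (O'Donnell, 2014,
Section 11.1) states that
$\E[\ell(\zeta)\ell(\tilde\zeta)]\le\|\ell\|_{L^{1+\varrho}(\varphi)}^2$ for
jointly standard normal variables with correlation $\varrho$. For
$\ell=\ell_{t,y}$, the $L^1$ norm is one. By H\"older's inequality, the bound is
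therefore at most $e^{2\varrho J/(1+\varrho)}\le e^{2\varrho J}$.

The variable $s'\varrho$ is binomial with parameters $s'$ and $1/M$. Hence the
conditional chi-squared divergence of the mixture from $\mathrm Q^{\otimes G}$
satisfies
\[
1+\chi^2\le\E e^{2\varrho S}\le\exp(s'p^{1/6}/M)\le\exp(Cp^{-1/6}).
\]
The unconditional total variation distance is thus at most $0.1+o(1)$.
\end{proof}

\subsection{Proof for the Lower Bounds in Theorems \ref{thm:lc} and
\ref{thm:gauss}}
We use the usual testing reduction. Suppose that two mixtures of laws in
$\mathcal Q$ are within total variation distance $1/2$, and that $\alpha_1$ is
constant within each mixture. Then $\cR(\mathcal Q)$ is at least half the
difference between the two values. We also use the bound
$\frac12(x-x')^2\max_{[x,x']}\Lambda'$ for the Kullback--Leibler divergence
between Bernoulli laws with indices $x$ and $x'$. It suffices to obtain each term
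of a rate separately. Steps 1--3 use Gaussian designs, so they apply to both
theorems.

\medskip\noindent\textbf{Step 1: The term $G^{-1/2}$.}
Let $T\sim N(0,\lambda^{-2})$ and $W\sim N(0,I)$ be independent, and let
$\beta^0=\lambda Be_1$, where $\lambda\in\{1,1+c/\sqrt G\}$. The divergence per
observation is $\lesssim c^2/G$. Also, $\alpha_1=\lambda B\,\E\Lambda'(B\zeta)$,
so the two values differ by order $c/\sqrt G$. Take $c$ small.

\medskip\noindent\textbf{Step 2: The term $\sqrt{\log p/(GB)}$.}
By Step 1, we may assume that $B\le\log p$. Let $X\sim N(0,I)$ and
$\beta^0=Be_1+te_k$ for $k=2,\dots,p$, where $t=c\sqrt{B\log p/G}\le1$. The APE
vectors are separated by order $t/B$ in the maximum norm. The divergence of each
sample law from that for $Be_1$ is $\lesssim Gt^2/B=c^2\log p$. Fano's inequality
gives the bound for small $c$.

\medskip\noindent\textbf{Step 3: Global confounding.}
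Take $f=\varphi$ and $\rho=c_0\sqrt\epsilon$ in Section \ref{app:mix}. Compare
\[
(B_1,m(t))=(B,0)\qquad\text{with}\qquad(B_1,m(t))=(B-\gamma\rho,\rho t).
\]
Since $\tau,\rho\to0$, all the resulting laws belong to $\cP^{\mathrm N}(B)$.
Both choices have $\psi(t)=Bt$. They therefore share the same $\mathrm Q$ and the
same factor $\kappa=\E[\Lambda'(X'\beta^0)]\asymp1/B$. By Lemma \ref{lem:mix},
the two mixtures are within distance $1/4$. The values of $\alpha_1$ differ by
\[
\gamma\rho\kappa\asymp\tau\rho\asymp\epsilon/\sqrt B+\epsilon^{3/2}.
\]
This completes the proof of Theorem \ref{thm:gauss}.

\medskip\noindent\textbf{Step 4: The term $\sqrt{B/G}\wedge G^{-1/3}$.}
By Step 1, we may assume that $B$ exceeds a large constant. Put
$H=B^{-1}\vee G^{-1/3}$ and $\lambda=c_0(GH^3)^{-1/2}\le1$. Let $\beta^0=Be_1$,
and let $W\sim N(0,I)$ be independent of $T$. Give $T$ the admissible density
with
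\[
k(t)=|t|\qquad\text{or with}\qquad k(t)=|t|+\lambda(H-|t|)_+ .
\]
The ratio of the normalizing constants is $1+O(\lambda H^2)$, and the chi-squared
divergence per observation is $\lesssim\lambda^2H^3=c_0^2/G$. Now
$\alpha_1=\int B\Lambda'(Bt)f(t)\,dt$. Since $BH\ge1$, the kernel $B\Lambda'(Bt)$
puts mass at least $c$ on $[-H/2,H/2]$. As $H$ is small, the values of $\alpha_1$
differ by at least
\[
c\lambda H-C\lambda H^2\gtrsim(GH)^{-1/2}=\sqrt{B/G}\wedge G^{-1/3}.
\]

\medskip\noindent\textbf{Step 5: Confounding at the boundary.}
Fix a smooth odd function $m_0$ that equals $t$ on $[-1,1]$, vanishes outside
$[-2,2]$, and satisfies $|m_0(t)|\le|t|$. Put
\[
H=12\bar h\log G,\qquad
\rho=c_0\Big(\frac1{\sqrt{\log G}}\wedge\sqrt{\frac\epsilon{H^3}}\Big),\qquad
m(t)=\rho H\,m_0(t/H).
\]
Let $f$ be the admissible density with $k(t)=\sqrt{H^2+t^2}$. In Section
\ref{app:mix}, compare the null choice $(B,0)$ with the alternative
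$(B-\gamma\rho,m)$. We have $\E m(T)^2\lesssim\rho^2H^3\le c_0^2\epsilon$.
Considering $H\le1$ and $H>1$ separately gives $\sup|m|\le2\rho H\le2c_0\le1$.
Under both choices $\psi'=B\{1+O(\tau)\}\ge B/2$, so Lemma \ref{lem:mix} applies.

The two functions $\psi$ agree on $[-H,H]$. Outside this interval, both have the
sign of $t$ and exceed $BH/2$ in absolute value. Since $1\vee\gamma\le B\bar h$,
Chernoff's bound gives
\[
\Pr(|L+\gamma\zeta|>BH/2)\lesssim e^{-H/(4\bar h)}=G^{-3}.
\]
The two functions $q$ therefore differ by $O(G^{-3})$ uniformly. Hence the two
laws $\mathrm Q^{\otimes G}$ are within distance $O(G^{-2})$, and the two
mixtures are within distance $1/4+o(1)$.

The common factor is $\kappa=\int f(t)f_\gamma(\psi(t))\,dt$, where $f_\gamma$ is
the density of $L+\gamma\zeta$. After the change of variable $x=\psi(t)$, the
region $|t|>H$ is seen to contribute $O(G^{-3}/B)$ under either choice. The null
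laws lie in $\cP(B)$, so their factor is $\kappa_0\asymp1/B$. The values of
$\alpha_1$ thus differ by $\gamma\rho\kappa_0+O(G^{-3})$, where
\begin{equation}\label{eq:sep}
\gamma\rho\kappa_0\asymp\tau\rho\gtrsim
\frac{\sqrt{\epsilon\bar h}\wedge(\epsilon/\bar h)}{\log^{3/2}G}
\asymp\frac{\delta(B)}{\log^{3/2}G}.
\end{equation}
The error $O(G^{-3})$ is negligible because $\delta(B)\ge\epsilon\ge1/G$.

\medskip\noindent\textbf{Step 6: Restoring log-concavity.}
The alternative design need not be log-concave. We condition it on the slab
$|v'W|\le z_0$, where $z_0=4\sqrt{\log G}$. Before conditioning, $(T,v'W)$ has
density $f(t)\varphi(z-m(t))$, which is at most $f(t)\varphi(|z|-1)$ for
$|z|>z_0$. The removed mass is therefore $O(G^{-3})$. So is its contribution to
$\alpha_1$, because $f\lesssim1$ and $\int B_1\Lambda'(B_1t+\gamma z)\,dt=1$. The
conclusions of Step 5 are unaffected.

On the slab, the negative log density of $(T,v'W)$ is, up to a constant,
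\[
t^2/2+k(t)+\{z-m(t)\}^2/2 .
\]
Its second derivative in $z$ is one, and the determinant of its Hessian is
\[
1+k''(t)-\{z-m(t)\}m''(t).
\]
For $|t|>2H$, we have $m''(t)=0$. For $|t|\le2H$, we have $k''(t)\ge1/(12H)$,
while $|\{z-m(t)\}m''(t)|\lesssim z_0\rho/H\lesssim c_0/H$. The determinant is
thus positive for small $c_0$. The remaining directions of $W$ are independent
standard normal variables, so the conditioned design is log-concave.

This design is symmetric, and hence centered. Since $\E m(T)^2\to0$, its
covariance eigenvalues lie in $[1/3-o(1),1+o(1)]$. The conditioned alternatives
therefore belong to $\cP(B)$. Steps 2 and 4, together with \eqref{eq:sep},
complete the proof of Theorem \ref{thm:lc}. \qed

\section{Proofs for Results in Section \ref{sec:nuisance}}\label{app:nuisance}

\subsection{Proof for Theorem \ref{thm:pilot}}
At any stage, write $\theta^0=\theta(\beta^0)$, $\bar v=(v,0)$ and
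$\eta=D^{-1}\beta^0$. The vector $v$ is $s$-sparse, so $\eta$ is $2s$-sparse. We
maintain the inequality
\begin{equation}\label{eq:inv}
\|\theta^0-\bar v\|\le2h,
\end{equation}
which holds at the start. Constants in Steps 1--4 do not depend on $A$.

\medskip\noindent\textbf{Step 1: A single fit.}
Condition on the earlier fits. By \eqref{eq:lc}, $\Pr(|X'v|\le h)\asymp h$. Given
this event, $Z=DX$ satisfies $\Pr(Y=1|Z)=\Lambda(Z'\eta)$. Consider a
three-dimensional subspace whose first basis vector is $v$, and let $f$ be the
density of the projection of $X$ on it. The conditional density of the projection
of $Z$ is of the order of $f(hz_1,z_2,z_3)\one\{|z_1|\le1\}$. Every plane lies in
such a subspace, so the conditional law of $Z$ is regular.

Every fit has $N\ge As\log p/64$. For large $A$, the number $N'$ of kept
observations is thus $\gtrsim N$ with probability at least $1-1/p$. Condition on
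$N'$, and consider the centered empirical average of the loss at $\tilde\eta$
minus the loss at $\eta_0$. The loss is $1$-Lipschitz in the index. By
symmetrization and the contraction principle (Ledoux and Talagrand, 1991, Theorem
4.12), the supremum of the absolute value of this average over the ball has
$L^{\log p}$ norm at most
\[
C\sqrt sR\,\Big\|\max_j\Big|\frac1{N'}\sum_g\varsigma_gZ_{gj}\Big|
\Big\|_{L^{\log p}}\lesssim R\sqrt{s\log p/N}.
\]
Here the $\varsigma_g$ are independent random signs, and the last step is
Bernstein's inequality. With probability at least $1-2/p$, the population loss of
the fit therefore exceeds its minimum over the ball by
$\lesssim R\sqrt{s\log p/N}$.

Batch sizes grow geometrically in each loop, so there are $O(\log G)$ fits. We
work on the event that this bound holds for all of them. By Pinsker's inequality,
the quantity $d^2$ in Lemma \ref{lem:ident} is at most the excess of the
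population loss over its value at $\eta$.

\medskip\noindent\textbf{Step 2: Returning to the original coordinates.}
We claim that, under \eqref{eq:inv},
\begin{equation}\label{eq:transfer}
t:=\|\theta(\tilde\eta)-\theta(\eta)\|\le1/6\quad\Longrightarrow\quad
\|\theta([D\tilde\eta]_s)-\theta^0\|\le72ht .
\end{equation}
Let $\bar D=I+(h^{-1}-1)\bar v\bar v'$. Then
$\bar D^{-1}\theta^0=\lambda\theta(\eta)$, where
\begin{equation}\label{eq:lambda}
\lambda=b(\eta)/b_0\le\|\bar D^{-1}\bar v\|+\|\theta^0-\bar v\|\le3h .
\end{equation}
Put $x=\theta(\tilde\eta)-\theta(\eta)$ and $\mu=\lambda(h^{-1}-1)\bar v'x$, so
that $|\mu|\le3t\le1/2$. The vector $(D\tilde\eta,1)$ is a positive multiple of
\[
\lambda\bar D\theta(\tilde\eta)=(1+\mu)\theta^0+\lambda x+\mu(\bar v-\theta^0).
\]
After division by $1+\mu$, this is within $18ht$ of $\theta^0$. Keeping the $s$
largest of the first $p$ coordinates at most doubles the distance, because
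$\beta^0$ is $s$-sparse. Normalizing at most doubles it again. This proves
\eqref{eq:transfer}.

\medskip\noindent\textbf{Step 3: The first loop.}
The ball contains $(1\wedge A^{1/4}/\|\eta\|)\eta$. If this differs from $\eta$,
its excess loss given $Z$ is at most $\exp(-A^{1/4}|Z'\eta|/\|\eta\|)$. By
regularity, the expectation is $\lesssim A^{-1/4}$. Step 1 then shows that the
fit has $d^2\lesssim A^{-1/4}$. For large $A$, Lemma \ref{lem:ident} (1) and
\eqref{eq:transfer} give $\|\theta(\check\beta)-\theta^0\|\le h/10$.

If $b(\check\beta)\ge2/h$, then \eqref{eq:geom} puts the new $\bar v$ within
$h/10+h/\sqrt2\le h$ of $\theta^0$. Thus \eqref{eq:inv} still holds after $h$ is
halved. Otherwise $1/b_0\ge h/2-h/10$. In that case $h\lesssim1/b_0$, and
\eqref{eq:lambda} gives $\|\eta\|\le8$.

\medskip\noindent\textbf{Step 4: The second loop.}
Suppose that $\|\eta_0-\eta\|\le R$, as is true on entry. Both vectors are
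$2s$-sparse, so $\eta$ lies in the ball. By Step 1, the fit has
$d^2\lesssim R^2/\sqrt A$. For large $A$, Lemma \ref{lem:ident} (2) puts the fit
within $R/4$ of $\eta$. Its thresholded version is then within $R/2$. Hence
$\|\eta_0-\eta\|\le R$ throughout the loop.

\medskip\noindent\textbf{Step 5: Termination.}
Now fix $A$. At termination, the batches requested so far, including the one that
cannot be filled, total more than $n$. Summing the geometric series gives
$h\lesssim\epsilon$ in the first loop and $hR^2\lesssim\epsilon$ in the second.
Whenever the output is $v/h$, we therefore have $h\lesssim\epsilon$. The error is
then at most $4h$, by \eqref{eq:inv} and \eqref{eq:geom}. In the remaining case,
$\|\theta(\eta_0)-\theta(\eta)\|\le R\le1/6$. By \eqref{eq:transfer}, the error
is at most $72hR\lesssim\sqrt{\epsilon h}\lesssim\sqrt{\epsilon/b_0}$. \qed

\subsection{Proof for Lemma \ref{lem:weights}}
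Let $\mu=(\E[ZZ'])^{-1}u$ and $w^\circ=\bZ\mu/N$, and note that
$\|\mu\|\lesssim1$. Each entry of $\bZ'w^\circ-u$, and also
$N\|w^\circ\|^2-u'\mu$, is an average of $N$ centered i.i.d.\ variables $\xi_g$
with $\|\xi_g\|_{L^q}\lesssim q^2$ for all $q\ge2$. Rosenthal's inequality, in
the form of Pinelis (1994, Theorem 4.1), gives
\[
\Big\|\sum_g\xi_g\Big\|_{L^q}\lesssim
\sqrt{qN}\,\|\xi_1\|_{L^2}+qN^{1/q}\|\xi_1\|_{L^q}.
\]
For $q=3\log p$, the right side is $\lesssim\sqrt{N\log p}$. Apply Markov's
inequality and a union bound to the $(p+1)^2$ averages. With probability at least
$1-C/p$, the objective in \eqref{eq:weights} is then $\lesssim\log p/N$ at
$w^\circ$ for every $u$ in the list. The same bound holds at the minimizer. \qed

\begin{thebibliography}{99}
\bibitem{AIW} Athey, S., G. W. Imbens, and S. Wager (2018): ``Approximate
residual balancing: debiased inference of average treatment effects in high
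dimensions,'' \emph{Journal of the Royal Statistical Society B}, 80, 597--623.
\bibitem{BL} Balcan, M.-F. and P. M. Long (2013): ``Active and passive learning
of linear separators under log-concave distributions,'' \emph{Conference on
Learning Theory}.
\bibitem{Ba} Ball, K. (1988): ``Logarithmically concave functions and sections of
convex sets in $\Real^n$,'' \emph{Studia Mathematica}, 88, 69--84.
\bibitem{CG} Cai, T. T. and Z. Guo (2017): ``Confidence intervals for
high-dimensional linear regression: minimax rates and adaptivity,'' \emph{Annals
of Statistics}, 45, 615--646.
\bibitem{CGM} Cai, T. T., Z. Guo, and R. Ma (2023): ``Statistical inference for
high-dimensional generalized linear models with binary outcomes,'' \emph{Journal
of the American Statistical Association}, 118, 1319--1332.
\bibitem{CLM} Chardon, H., M. Lerasle, and J. Mourtada (2024): ``Finite-sample
performance of the maximum likelihood estimator in logistic regression,''
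arXiv:2411.02137.
\bibitem{CM} Chen, J. and A. Mazumdar (2026): ``Minimax optimal estimator and
improved error rate for the MLE in logistic regression with Gaussian design,''
arXiv:2608.17260.
\bibitem{Ch} Chiang, H. D. (2018): ``Many average partial effects: with an
application to text regression,'' arXiv:1812.09397.
\bibitem{EBR} Eftekhari, H., M. Banerjee, and Y. Ritov (2021): ``Inference in
high-dimensional single-index models under symmetric designs,'' \emph{Journal of
Machine Learning Research}, 22.
\bibitem{FH} Fithian, W. and T. Hastie (2014): ``Local case-control sampling:
efficient subsampling in imbalanced data sets,'' \emph{Annals of Statistics}, 42,
1693--1724.
\bibitem{Fr} Fresen, D. (2013): ``A multivariate Gnedenko law of large numbers,''
\emph{Annals of Probability}, 41, 3051--3080.
\bibitem{HW} Hirshberg, D. A. and S. Wager (2018): ``Debiased inference of
average partial effects in single-index models,'' arXiv:1811.02547.
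\bibitem{HM} Hsu, D. and A. Mazumdar (2024): ``On the sample complexity of
parameter estimation in logistic regression with normal design,''
\emph{Conference on Learning Theory}.
\bibitem{HJ} Huang, D. and L. Janson (2020): ``Relaxing the assumptions of
knockoffs by conditioning,'' \emph{Annals of Statistics}, 48, 3021--3042.
\bibitem{JM14} Javanmard, A. and A. Montanari (2014): ``Confidence intervals and
hypothesis testing for high-dimensional regression,'' \emph{Journal of Machine
Learning Research}, 15, 2869--2909.
\bibitem{JM18} Javanmard, A. and A. Montanari (2018): ``Debiasing the lasso:
optimal sample size for Gaussian designs,'' \emph{Annals of Statistics}, 46,
2593--2622.
\bibitem{LT} Ledoux, M. and M. Talagrand (1991): \emph{Probability in Banach
Spaces}, Springer.
\bibitem{LV} Lov\'asz, L. and S. Vempala (2007): ``The geometry of logconcave
functions and sampling algorithms,'' \emph{Random Structures and Algorithms}, 30,
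307--358.
\bibitem{MM} Matsumoto, N. and A. Mazumdar (2025): ``Learning sparse generalized
linear models with binary outcomes via iterative hard thresholding,''
arXiv:2502.18393.
\bibitem{OD} O'Donnell, R. (2014): \emph{Analysis of Boolean Functions},
Cambridge University Press.
\bibitem{Pi} Pinelis, I. (1994): ``Optimum bounds for the distributions of
martingales in Banach spaces,'' \emph{Annals of Probability}, 22, 1679--1706.
\bibitem{St} Stoker, T. M. (1986): ``Consistent estimation of scaled
coefficients,'' \emph{Econometrica}, 54, 1461--1481.
\bibitem{WZ} Wooldridge, J. M. and Y. Zhu (2020): ``Inference in approximately
sparse correlated random effects probit models with panel data,'' \emph{Journal
of Business and Economic Statistics}, 38, 1--18.
\bibitem{Zh} Zhang, C. (2018): ``Efficient active learning of sparse
halfspaces,'' \emph{Conference on Learning Theory}.
\end{thebibliography}
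\end{document}
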